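\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ov}{\overline}
\newcommand{\condition}[2]{\par\medskip\noindent
\framebox[\linewidth]{\parbox{.95\linewidth}{\textbf{#1} \itshape #2}}\par\medskip}

\title{Complexity of inheritance of convexity and $\F$-convexity
for restricted games induced by monotone correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a connected communication graph on $n$ players.
Let $\cP$ be a correspondence, given by an oracle, which partitions each connected coalition
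into connected blocks and is monotone: enlarging a coalition never separates two players.
Let $\mu(G)$ be the largest number of minimal connected supersets of a set of players.
We prove that inheritance of $\F$-convexity by $\cP$-restricted games can be decided
with $O(n^2\mu(G))$ queries in time $\mu(G)^2n^{O(1)}$, and that on every graph a deterministic
algorithm needs $\mu(G)-n$ queries.
Inheritance of convexity can be decided for every monotone correspondence in $O(n^3)$ time,
with an asymptotically optimal number of queries.
For hereditary graph classes which are closed under contraction or defined by finitely many
forbidden induced subgraphs, two kinds of configurations are the only obstructions
to a polynomial bound on $\mu$.
Finally, inheritance of $\F$-convexity is coNP-complete for the correspondence which deletes
the edges carrying the three smallest weights of a coalition.
\end{abstract}

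\section{Introduction}

Let $N$ be a set of $n$ players linked by a connected communication graph $G=(N,E)$.
A \emph{correspondence} $\cP$ assigns to each coalition $A$ a partition $\cP(A)$ of $A$.
It turns a game $(N,v)$ into the \emph{$\cP$-restricted game} $(N,\ov v)$ given by
\begin{equation}
\ov v(A)=\sum_{F\in\cP(A)}v(F).
\end{equation}
In the model of \citet{Myerson}, $\cP(A)$ consists of the components of the subgraph $G_A$
induced by $A$. When the edges are weighted, the correspondence $\cP_{\min}$ of \citet{GS}
first deletes the lightest edges of $G_A$.
One would like to know when convexity passes from $v$ to $\ov v$, since the Shapley value
of $\ov v$ then lies in its core. As this seldom happens, \citet{GS} also considered
$\F$-convexity, in which the convexity inequality is required only for connected coalitions
with a connected intersection.

Algorithms for these questions have been designed for one correspondence at a time.
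For $\cP_{\min}$, inheritance of $\F$-convexity was characterized by \citet{Sk19}
and shown to be decidable in $O(n^6)$ time by \citet{Sk16}.
\citet{Sk17b} obtained a polynomial algorithm for inheritance of convexity with $\cP_{\min}$,
and \citet{Sk20} studied a variant of this correspondence.
For arbitrary correspondences, inheritance of convexity was characterized by \citet{Sk17a},
by conditions which range over exponentially many coalitions.
The conclusion of \citet{Sk16} asks whether polynomial algorithms exist for other correspondences.

We treat this question for all \emph{admissible} correspondences at once.
These are the correspondences whose blocks are connected and which are monotone,
in the sense that two players in a common block stay in a common block when the coalition grows.
Monotonicity is the condition for inheritance of superadditivity \citep{GS},
and both correspondences above are admissible.
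Our algorithms know $\cP$ only through an oracle which returns $\cP(A)$ when queried on $A$.

A \emph{connector} of a non-empty set $R\subseteq N$ is an inclusionwise minimal connected
superset of $R$. Let $\mu(G)$ be the largest number of connectors of a set.
Our main result is that this number determines the complexity of the problem on every graph,
up to a polynomial. Inheritance of $\F$-convexity can be decided with $O(n^2\mu(G))$ queries
in time $\mu(G)^2n^{O(1)}$, and no deterministic algorithm can always use fewer than
$\mu(G)-n$ queries (Theorem~\ref{thMain}).
Convexity corresponds to the complete graph. Its inheritance can therefore be decided
for \emph{every} monotone correspondence, in $O(n^3)$ time,
and $(1+o(1))n^2/2$ queries are necessary and sufficient (Theorem~\ref{thConvex}).

Thus the weaker property is the harder one to check, and this is not only an effect of the oracle.
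If $\cP_{\min}$ is modified so as to delete the three smallest weights instead of the smallest one,
then inheritance of convexity remains polynomial while inheritance of $\F$-convexity
becomes coNP-complete (Theorem~\ref{thHard}).

The longest step is to find out when $\mu$ is polynomial.
There are two evident ways of producing $2^k$ connectors: $k$ binary choices can be arranged
around a common center (a \emph{flower}) or in series (a \emph{necklace}).
We prove that $\mu(G)\le n^{O(k^{10})}$ if $G$ has no flower and no necklace with more than
$k\ge1$ choices (Theorem~\ref{thMu}). To do so we describe an induced path by a few of its edges,
and then a connector by a few edges and a few induced paths.
A dichotomy follows for every hereditary class of graphs which is closed under contraction
or defined by finitely many forbidden induced subgraphs: the oracle problem is either polynomial
on the class or requires $2^{\Omega(\sqrt n)}$ queries on infinitely many of its graphs
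(Theorem~\ref{thDich}).
Related graph-theoretic results are the polynomial bound of \citet{NSS} on the number of induced paths,
under a hypothesis incomparable with ours, and the dichotomy of \citet{Bod} for
vertex-weighted Steiner trees when one induced subgraph is forbidden.

Section~\ref{secPre} fixes the notation and quotes two tools.
Section~\ref{secCond} characterizes inheritance of $\F$-convexity by two conditions.
Section~\ref{secComp} contains the algorithms and the lower bounds,
and Section~\ref{secGraphs} the study of $\mu$.

\section{Preliminary definitions and results}
\label{secPre}

Graphs are finite and simple, paths are elementary, and $n\ge2$.
A non-empty set $A\subseteq N$ is \emph{connected} if $G_A$ is, and $\F$ is the family of
connected sets. We write $\Gamma(A)$ for the set of vertices outside $A$ with a neighbor in $A$,
$\Gamma[A]$ for $A\cup\Gamma(A)$, and $A+i$ for $A\cup\{i\}$.
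Two sets are \emph{anticomplete} if they are disjoint and no edge joins them.
The \emph{bicomponents} of a graph are its bridges and its maximal $2$-connected subgraphs.
A class of graphs is \emph{hereditary} if it is closed under taking induced subgraphs.

A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We set
\[
\Delta v(A,B)=v(A\cup B)+v(A\cap B)-v(A)-v(B).
\]
The game is \emph{convex} if $\Delta v(A,B)\ge0$ for all $A,B$.
It is \emph{superadditive} if this holds for disjoint $A,B$, and
\emph{$\F$-convex} if it holds whenever $A,B,A\cap B\in\F$.
For $\emptyset\ne S\subseteq N$ we use two convex games: the unanimity game $u_S$,
equal to $1$ on the supersets of $S$ and to $0$ elsewhere, and $v_S(A)=\max(0,|A\cap S|-1)$.

There is \emph{inheritance of convexity} for $\cP$ if $\ov v$ is convex for every convex $v$.
As in \citet{Sk16}, there is \emph{inheritance of $\F$-convexity} if $\ov v$ is $\F$-convex
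for every superadditive and $\F$-convex $v$. The latter property depends only on the
partitions of connected sets, and only these are submitted to the oracle when we test it.

Two players are \emph{together in $A$} if they belong to one block of $\cP(A)$.
The correspondence is \emph{monotone} if players together in $A$ are together in every $B\supseteq A$.
It is \emph{admissible} if this holds for $A,B\in\F$ and the blocks of $\cP(A)$ are connected
for all $A\in\F$. Running times do not include the work done by the oracle.

A \emph{square} is a triple $(A,i,j)$ with $A\in\F$ and $i,j$ distinct vertices of $\Gamma(A)$.

\begin{lemma}
\label{lemLocal}
A game $v$ is $\F$-convex if and only if $\Delta v(A+i,A+j)\ge0$ for every square $(A,i,j)$.
\end{lemma}

\begin{proof}
Necessity is clear. Let $A$, $B$ and $C=A\cap B$ be connected. Order $A\setminus C$ as
$i_1,i_2,\dots$ so that each vertex has a neighbor in $C$ or among the previous ones,
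and order $B\setminus C$ as $j_1,j_2,\dots$ in the same way.
Each triple $(C\cup\{i_1,\dots,i_{s-1},j_1,\dots,j_{t-1}\},i_s,j_t)$ is a square,
and the corresponding inequalities add up to $\Delta v(A,B)\ge0$.
\end{proof}

The next two results are used only in Section~\ref{secGraphs}.

\begin{theorem}[\citealp{IR}]
\label{thIR}
For every vertex $r$ of a $2$-connected graph there are two spanning trees such that,
for every vertex $x$, the two tree paths from $r$ to $x$ have no common internal vertex.
\end{theorem}

A family $\mathcal H$ of sets \emph{shatters} $Z$ if every subset of $Z$ has the form $Z\cap H$
with $H\in\mathcal H$.

\begin{theorem}[\citealp{HW,KPW}]
\label{thNet}
Let $d\ge1$, $t\ge2$, and let $\mathcal H$ be a family of subsets of a finite set $Y$ which shatters
no set of more than $d$ points. If some probability distribution on $Y$ gives mass at least $1/t$
to every member of $\mathcal H$, then some set of $O(dt\log t)$ points meets every member of $\mathcal H$.
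\end{theorem}

By the minimax theorem, such a distribution exists if, for every distribution on $\mathcal H$,
some point belongs to a random member with probability at least $1/t$.

\section{Necessary and sufficient conditions on the correspondence}
\label{secCond}

In this section $\cP$ is admissible. For a square $(A,i,j)$, let $I(A,i,j)$ be the bipartite graph
having the blocks of $\cP(A+i)$ on one side and those of $\cP(A+j)$ on the other,
two blocks on opposite sides being adjacent if they meet.
Each player of $A$ determines an edge of this graph.

The first claim of the next lemma is a form of the criterion of \citet{GS} for unanimity games.
The second one, and the use of the games $v_S$, are adapted from the cyclic intersecting sequences
of \citet{Sk17a}.

\begin{lemma}
\label{lemSquare}
There is inheritance of $\F$-convexity if and only if every square $(A,i,j)$ satisfies:
\begin{enumerate}[(a)]
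\item two players together in $A+i$ and in $A+j$ are together in $A$;
\item $I(A,i,j)$ is a forest.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x,y$ contradict (a), then $\Delta\ov{u_{\{x,y\}}}(A+i,A+j)<0$.
If $I(A,i,j)$ has a cycle of length $2m$, let $S$ contain one player for each of its edges.
Each block on the cycle contains two players of $S$, so $\ov{v_S}(A+i)=\ov{v_S}(A+j)=m$.
By monotonicity no two players of $S$ are together in $A$, so $\ov{v_S}(A)=0$.
Since $\ov{v_S}(A+i+j)\le2m-1$, the game $\ov{v_S}$ is not $\F$-convex.

Conversely, assume (a) and (b), and let $v$ be superadditive and $\F$-convex.
By (a) and monotonicity, the blocks of $\cP(A)$ are exactly the sets $X\cap Y$
with $XY$ an edge of $I(A,i,j)$. Order the nodes of a component of this forest so that each node $X$,
except the first, has exactly one earlier neighbor $Y$. The union $U$ of the nodes preceding $X$
is connected, and $U\cap X=X\cap Y$ is connected. Hence
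\[
v(U\cup X)+v(X\cap Y)\ge v(U)+v(X).
\]
Let $U_1,\dots,U_s$ be the unions of the nodes of the different components. Summing, we get
\[
v(U_1)+\dots+v(U_s)+\ov v(A)\ge\ov v(A+i)+\ov v(A+j).
\]
The sets $U_l$ partition $A+i+j$, and by monotonicity each lies in a block of $\cP(A+i+j)$.
Superadditivity gives $\ov v(A+i+j)\ge\sum_l v(U_l)$, and Lemma~\ref{lemLocal} applies.
\end{proof}

For distinct players $x,y$ together in $N$, let $R_{xy}$ be the intersection of all
connected sets in which they are together. By monotonicity,
\begin{equation}
\label{eqR}
i\notin R_{xy}\iff x,y\text{ are together in some component of }G-i.
\end{equation}

\condition{Connector Condition.}{If two distinct players $x,y$ are together in $N$,
then they are together in every connector of $R_{xy}$.}

\condition{Forest Condition.}{$I(K,i,j)$ is a forest for every square $(K,i,j)$
in which $K$ is a component of $G-\{i,j\}$.}

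Under the Connector condition we have, for $A\in\F$ and $x\ne y$,
\begin{equation}
\label{eqP}
x,y\text{ are together in }A\iff x,y\text{ are together in }N\text{ and }R_{xy}\subseteq A.
\end{equation}

\begin{theorem}
\label{thChar}
For an admissible correspondence, there is inheritance of $\F$-convexity if and only if
the Connector and Forest conditions hold.
\end{theorem}

\begin{proof}
Assume inheritance. Lemma~\ref{lemSquare} gives the Forest condition.
If the Connector condition fails for $x,y$, let $A$ be a maximal connected superset of $R_{xy}$
in which they are not together. Then $A\ne N$. If $\Gamma(A)$ contains two vertices $i,j$,
the square $(A,i,j)$ contradicts (a). Otherwise $\Gamma(A)=\{i\}$ and $A$ is the component of $G-i$
containing $x$. Then (\ref{eqR}) gives $i\in R_{xy}\subseteq A$, a contradiction.

Now assume both conditions. Claim (a) follows from (\ref{eqP}).
Suppose that $I(A,i,j)$ has a cycle, and let $z_1,\dots,z_{2m}\in A$ determine its successive edges.
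Two cyclically consecutive players $z,z'$ are together in exactly one of $A+i$ and $A+j$, alternately.
Let $K$ be the component of $G-\{i,j\}$ containing $A$.
If $z,z'$ are together in $A+i$ only, then $i\in R_{zz'}$ by (\ref{eqP}),
so they are together in $K+i$ and not in $K+j$. The same holds with $i$ and $j$ exchanged.
Hence $z_1,\dots,z_{2m}$ determine a closed walk of $I(K,i,j)$ in which consecutive edges
are distinct. A forest has no such walk, so (b) holds.
\end{proof}

\section{Complexity of inheritance of convexity and $\F$-convexity}
\label{secComp}

We list connectors by adding one element of $R$ at a time, as in the method of \citet{Berge}
for minimal transversals.

\begin{lemma}
\label{lemList}
The connectors of a given set $R$ can be listed in time $\mu(G)^2n^{O(1)}$.
\end{lemma}

\begin{proof}
Let $R=\{r_1,\dots,r_m\}$. The connectors of $\{r_1,x\}$ are the vertex sets of the induced
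paths from $r_1$ to $x$. So there are at most $n\mu(G)$ induced paths starting at $r_1$,
and we list them by extending them one vertex at a time.
A connector of $\{r_1,\dots,r_{t+1}\}$ contains a connector of $\{r_1,\dots,r_t\}$ and a connector of
$\{r_1,r_{t+1}\}$, and by minimality it is their union. At each step we form the at most $\mu(G)^2$
unions, remove repetitions, and keep the connectors. A connected superset is a connector if and only if
deleting any non-prescribed vertex disconnects it, which is easily tested.
\end{proof}

\begin{theorem}
\label{thMain}
Let $G$ be a connected graph and $\cP$ an admissible correspondence given by an oracle.
\begin{enumerate}[1)]
\item Inheritance of $\F$-convexity can be decided with at most $\binom n2\mu(G)+2n$ queries,
in time $\mu(G)^2n^{O(1)}$.
\item Every deterministic algorithm which decides it for all admissible correspondences on $G$
makes at least $\mu(G)-n$ queries on one of them.
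\end{enumerate}
Hence, on an arbitrary class of connected graphs, the problem can be solved in polynomial time
if and only if $\mu$ is polynomially bounded on the class.
\end{theorem}

\begin{proof}
1) We query $N$ and the components of all the graphs $G-i$. The number of components of $G-i$
is at most the degree of $i$ in a spanning tree, so this takes fewer than $2n$ queries.
By (\ref{eqR}) we now know all the sets $R_{xy}$. We list and query their connectors.
If the Connector condition holds, (\ref{eqP}) gives $\cP(A)$ for every $A\in\F$,
and the Forest condition is checked in polynomial time without further queries.

2) We may assume $\mu(G)\ge2$. Let $R$ have $\mu(G)$ connectors. Then $|R|\ge2$ and $N$ is not one of them.
For $A\in\F$, let $\cP_0(A)=\{A\}$ if $R\subseteq A$, and let $\cP_0(A)$ consist of singletons otherwise.
This correspondence is admissible and satisfies (a). It satisfies (b) because a cycle of $I(A,i,j)$
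needs two non-singleton blocks on each side. So there is inheritance for $\cP_0$.

Let $T$ be a connector of $R$ with $|\Gamma(T)|\ge2$, and let $\cP_T$ agree with $\cP_0$
except that it splits $T$ into singletons. By minimality of $T$ it is still admissible,
but it violates (a) on any square $(T,i,j)$. An algorithm running on $\cP_0$ must therefore query $T$.
A connector with $\Gamma(T)=\{i\}$ is the component of $G-i$ containing $R$,
so at most $n$ connectors have been left out.
\end{proof}

\begin{theorem}
\label{thConvex}
For a monotone correspondence given by an oracle, inheritance of convexity can be decided
with at most $\binom n2+n+1$ queries in $O(n^3)$ time.
For $n\ge4$, every deterministic algorithm needs $\binom n2$ queries in the worst case.
\end{theorem}

\begin{proof}
Take $G$ complete. Then $\cP$ is admissible, and a game is convex if and only if it is superadditive
and $\F$-convex. If $v$ is superadditive then so is $\ov v$, since $\cP(A)\cup\cP(B)$ refines
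$\cP(A\cup B)$ for disjoint $A,B$. So the two inheritance properties coincide.
Every set is its own unique connector. We only query $N$, the sets $N\setminus\{i\}$ and the sets $R_{xy}$,
and each set $R_{xy}$ and each graph of the Forest condition is handled in $O(n)$ time.

There is inheritance for the correspondence $\cP(A)=\{A\}$. Splitting a single pair $\{x,y\}$
keeps it monotone and violates (a) when $n\ge4$. So every pair has to be queried.
\end{proof}

\begin{remark}
Monotonicity has to be known in advance. If we start from $\cP(A)=\{A\}$ and split a single coalition
of size at least three into singletons, then $\ov{u_{\{x,y\}}}$ is not superadditive for $x,y$ in
that coalition. Without the assumption, all these coalitions would have to be queried.
\end{remark}

We now give an explicit hard case. For a weighted graph and an integer $\ell\ge1$, let $\cP_{\min}^{\ell}(A)$
be the partition of $A$ into the components which remain when we delete every edge of $G_A$
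whose weight is among the $\ell$ smallest distinct weights occurring in $G_A$.
Thus $\cP^1_{\min}=\cP_{\min}$. An edge which survives in $A$ survives in every superset of $A$,
so $\cP_{\min}^\ell$ is monotone and admissible. The reduction below follows the one of
\citet{GMO} for paths avoiding forbidden pairs.

\begin{theorem}
\label{thHard}
For every $\ell$, inheritance of convexity for $\cP^{\ell}_{\min}$ on a given connected weighted graph
can be decided in polynomial time. For every fixed $\ell\ge3$, deciding inheritance of $\F$-convexity
is coNP-complete, even with $\ell+1$ distinct weights.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thConvex}, and membership in coNP from Lemma~\ref{lemSquare}.

Take a formula in conjunctive normal form and add two copies of the clause $z\vee\neg z$,
with $z$ a new variable. Let $m$ be the number of clauses. Create vertices $c_0,\dots,c_m$ and,
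for each literal of the $j$th clause, a vertex joined to $c_{j-1}$ and $c_j$ by edges of weight $1$.
Join any two vertices representing opposite literals by an edge of weight $2$.
Attach to $c_m$ a path with edges of weights $3,\dots,\ell$, ending at a vertex $t$.
Attach to $c_0$ a new vertex $s$ by an edge of weight $\ell+1$.

Only the edge $\{s,c_0\}$ can survive, so (b) always holds. In a connected set $A$,
this edge survives if and only if $s,t\in A$ and $G_A$ has an edge of weight $2$.
A connected set containing $s,t$ and no edge of weight $2$ contains a literal of each clause
and no two opposite literals. So if the formula is unsatisfiable, the edge survives exactly when
$s,t\in A$, and (a) holds.

If the formula is satisfiable, take a satisfying assignment with $z$ true. Let $A$ consist of one true
literal of each clause and of all the vertices which are not literals. Let $i,j$ be the two vertices
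representing $\neg z$. Then $s$ and $c_0$ are together in $A+i$ and in $A+j$ but not in $A$.
Hence there is inheritance if and only if the formula is unsatisfiable.
\end{proof}

\section{Graphs with few connectors}
\label{secGraphs}

Let $C_0,\dots,C_k$ be pairwise anticomplete connected sets, and let $a_1,b_1,\dots,a_k,b_k$
be distinct vertices outside them, which we call \emph{links}. They form:
\begin{itemize}
\item a \emph{flower of order $k$} if each of $a_j,b_j$ has neighbors in $C_0$ and in $C_j$,
and in no other $C_l$ (edges between links are arbitrary);
\item a \emph{necklace of order $k$} if each of $a_j,b_j$ has neighbors in $C_{j-1}$ and in $C_j$,
and in no other $C_l$, and the pairs $\{a_j,b_j\}$ are pairwise anticomplete.
\end{itemize}
Let $\kappa(G)$ be the largest order of a flower or necklace in $G$.
In both cases, adding one link of each pair to $C_0\cup\dots\cup C_k$ gives a connector of this set. Hence
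\begin{equation}
\label{eqLow}
\mu(G)\ge2^{\kappa(G)}.
\end{equation}
Up to Theorem~\ref{thMu} we fix $k\ge1$ and assume $\kappa(G)\le k$.
This assumption passes to induced subgraphs.

Fix a root $r$. A path starting at $r$ \emph{sees} a vertex $x$ if it meets $\Gamma[x]$,
and its first vertex in $\Gamma[x]$ is then its \emph{entry} at $x$.
The entry of an induced path at one of its own vertices $x\ne r$ is the predecessor of $x$.
If $P$ is an induced path and $H$ a set disjoint from it, the \emph{runs} of $H$ on $P$ are the
maximal subpaths of $P$ contained in $\Gamma(H)$.

\begin{lemma}
\label{lemFlower}
The following claims hold in any graph.
\begin{enumerate}[1)]
\item Let $x_1,\dots,x_l$ be distinct and pairwise non-adjacent. Suppose that for each $j$
two paths from $r$ have different entries at $x_j$ and see no other $x_i$.
Then there is a flower of order $l$ with $r\in C_0$.
\item If a connected set $H$ has at least $2l$ runs on an induced path, there is a flower of order $l$.
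\end{enumerate}
\end{lemma}

\begin{proof}
1) Let $a_j,b_j$ be the two entries at $x_j$. As they differ, $r\notin\Gamma[x_j]$, so they are
neighbors of $x_j$ other than $r$. Take $C_j=\{x_j\}$, and let $C_0$ be the union of the parts
of the $2l$ paths which precede these entries.

2) Take $C_0=H$. Let $C_j$ be the part of the path strictly between runs $2j-1$ and $2j$,
and let $a_j,b_j$ be its two neighbors on the path.
\end{proof}

\begin{proposition}
\label{propPaths}
$G$ has at most $n^{O(k^6)}$ induced paths.
\end{proposition}

\begin{proof}
Let $S=(s_0,\dots,s_L)$ be an induced path and take $r=s_0$. An \emph{excursion} is an induced path $Q$
formed by an initial part $s_0,\dots,s_u$ of $S$ followed by a non-empty path $O$ outside $S$.
Let $W(Q)$ be the set of vertices $s_i\in\Gamma(O)$ with $i\ge u+2$.
The entry of $Q$ at such a vertex lies outside $S$.
Let $J$ be a minimal set meeting all the non-empty sets $W(Q)$.

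The ends of $S$ and the ordered pairs $(s_{i-1},s_i)$ with $s_i\in J$ determine $S$.
Indeed, another induced path $S'$ with the same ends must leave $S$ and come back.
Its part before the first return is an excursion $Q$ with $W(Q)\ne\emptyset$.
At some $s_i\in J$ the entry of $S'$ is thus outside $S$, so $S'$ does not traverse $(s_{i-1},s_i)$.
It remains to prove $|J|=O(k^6)$.

Put $d=2k+1$ and $m=d(2d+1)k+1$, and suppose $|J|\ge m(2m+2)$.
Choose $x_1,\dots,x_m\in J$, in this order on $S$, with at least $2m+1$ members of $J$ between consecutive ones.
By minimality of $J$ there is an excursion $Q_j$ with $W(Q_j)\cap J=\{x_j\}$.
Since $Q_j$ is induced, its outside part $O_j$ is adjacent to at most two other members of $J$,
namely the vertices $s_u,s_{u+1}$ of this excursion. Consequently:
\begin{equation}
\label{eqGap}
\text{between $x_j$ and $x_{j+1}$, some vertex of $S$ has no neighbor in $O_1\cup\dots\cup O_m$.}
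\end{equation}
By Lemma~\ref{lemFlower}, a connected set has at most $d$ runs on an induced path.
By (\ref{eqGap}), a component of the graph induced by $O_1\cup\dots\cup O_m$ therefore contains $O_j$
for at most $d$ indices $j$. We can thus keep $(2d+1)k+1$ indices for which the sets $O_j$
are pairwise anticomplete.

The \emph{span} of $O_j$ is the smallest subpath of $S$ containing its neighbors on $S$.
It has at least three vertices. Consider the kept indices whose spans contain a given vertex $s_q$.
The sets $O_j$ for which $x_j$ comes after $s_q$ form, with $s_0,\dots,s_q$, a connected set.
By (\ref{eqGap}) these $x_j$ lie in distinct runs of this set on $(s_{q+1},\dots,s_L)$,
so there are at most $d$ of them. Likewise at most $d$ of the $x_j$ come before $s_q$.
So every vertex lies in at most $2d+1$ spans. Being intervals, the spans split into $2d+1$ families
of pairwise disjoint ones, and one family has at least $k+1$ members. Renumber these $1,\dots,k+1$ along $S$.

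Let $C_0$ be the first vertex of the first span and $C_{k+1}$ the last vertex of the last one.
For $1\le j\le k$, let $C_j$ be the subpath from the last vertex of span $j$ to the first vertex of span $j+1$.
In $O_j$, and also in the interior of span $j$, take a shortest path from $\Gamma(C_{j-1})$ to $\Gamma(C_j)$.
Call the last vertices of these two paths $a_j,b_j$ and, once all the paths are chosen, add their other
vertices to $C_{j-1}$. This is a necklace of order $k+1$, a contradiction.
\end{proof}

Let $T$ be a connected set containing $r$. A vertex $x\in T\setminus\{r\}$ is \emph{ambiguous in $T$}
if two paths of $G_T$ starting at $r$ have different entries at $x$, and \emph{plain in $T$} otherwise.

\begin{lemma}
\label{lemSee}
Let $X$ be a set of pairwise non-adjacent vertices which are ambiguous in $T$.
There are $O(k^4)$ induced paths of $G_T$ starting at $r$ which together see every vertex of $X$.
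\end{lemma}

\begin{proof}
Root each bicomponent $B$ of $G_T$ at its vertex $r_B$ nearest to $r$, and apply Theorem~\ref{thIR}
to it unless it is a bridge. Gluing the trees and the bridges gives two spanning trees of $G_T$.
Let $x$ be ambiguous, and let $B$ be the bicomponent containing $x$ with $x\ne r_B$.
Then $x$ is not adjacent to $r_B$, since otherwise every entry at $x$ would be $r_B$.
The entries at $x$ of its two tree paths are therefore internal vertices of the two paths
from $r_B$ to $x$, and they differ.

In each tree, replace the parent of every vertex $x\neq r$ by the entry at $x$ of its tree path.
The new tree path to $x$ is a subsequence of the old one, is induced, and has the same entry at $x$.
Let $Y$ be the set of paths starting at $r$ in the two new trees. For $x\in X$ let $H_x\subseteq Y$
consist of those which see $x$. We apply Theorem~\ref{thNet} to the sets $H_x$.

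Draw $x_1,\dots,x_{k+1}$ independently from any distribution on $X$. For some $j\ne l$,
one of the two tree paths to $x_j$ sees $x_l$. This is clear if two samples coincide,
and otherwise follows from Lemma~\ref{lemFlower}. By the union bound, some path of $Y$ sees a random
vertex with probability at least $1/t$, where $t=2k(k+1)$.

Suppose that $6(k+1)$ paths are shattered. Then $3(k+1)$ of them lie in one tree.
Name them $P_j,P'_j,P''_j$ for $1\le j\le k+1$. Among these paths, some $x_j\in X$ is seen exactly by
$P_j,P''_j$, and some $x'_j\in X$ exactly by $P'_j,P''_j$.
Exchanging names if necessary, $P''_j$ sees $x'_j$ no later than it sees $x_j$.
If $P_j$ and $P''_j$ had the same entry at $x_j$, they would coincide up to this vertex,
and $P_j$ would see $x'_j$. So these entries differ, and Lemma~\ref{lemFlower} gives a flower
of order $k+1$, a contradiction. Theorem~\ref{thNet} now provides $O(kt\log t)=O(k^4)$ paths.
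\end{proof}

Let $T$ be a connector of $R$, with $r\in R$. Apply Lemma~\ref{lemSee} to a maximal set $X$ of
pairwise non-adjacent ambiguous vertices, and let $D(T)$ consist of $r$ and the vertices of the paths obtained.
Contract $D(T)$ to a single vertex, still called $r$, and keep the names $G$, $R$, $T$ for the images.
Then $T$ is still a connector of $R$, and:
\begin{enumerate}[(i)]
\item there is no flower of order $k+1$ with $r\in C_0$;
\item every vertex ambiguous in $T$ is at distance $2$ from $r$ in $G_T$.
\end{enumerate}
Indeed, a flower as in (i) would give a flower of the original graph. A vertex which is ambiguous after
the contraction lies outside $\Gamma[D(T)]$ and was ambiguous before. By maximality it has a neighbor in
$X\subseteq\Gamma[D(T)]$, which proves (ii).

The next two lemmas take place in the contracted graph. Fix a breadth-first search tree of $G_T$ rooted at $r$.
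Let $p(x)$ be the parent of $x$ and $P_x$ the \emph{root path} from $r$ to $x$.
Write $y\preceq x$ if $y$ lies on $P_x$. Root paths are induced, so if $x$ is plain,
every path of $G_T$ from $r$ which sees $x$ has entry $p(x)$.
A path $Q$ of $G$ starting at $r$ is \emph{thin} if its vertices in $T$ are covered by at most four root paths.
We let $W(Q)$ be the set of plain vertices $x$ which $Q$ sees with an entry other than $p(x)$.

\begin{lemma}
\label{lemCode}
There are a set $J$ of at most $9k$ plain vertices and $O(k^2)$ root paths, with union $U$,
such that for every thin path $Q$, either $W(Q)$ meets $J$, or $p(x)\in U$ for all $x\in W(Q)$.
\end{lemma}

\begin{proof}
Two plain vertices are \emph{apart} if their parents are incomparable for $\preceq$.
A set of plain vertices is \emph{scattered} if its members are pairwise apart.

\smallskip\noindent\textbf{Step 1.}
\emph{Let $A$ be scattered. If each $x\in A$ has a thin path $Q_x$ with $x\in W(Q_x)$ and
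$|W(Q_x)\cap A|\le t$, then $|A|\le(2t+7)k$.}

For distinct $x,x'\in A$ the path $P_x$ does not see $x'$, since it would then contain $p(x')$.
In particular $x$ and $x'$ are not adjacent. If $Q_x$ sees $x'\in A\setminus W(Q_x)$, it contains $p(x')$,
and by thinness this happens for at most four vertices $x'$.
Draw an arc from $x$ to each other member of $A$ seen by $Q_x$. All outdegrees are at most $t+3$,
so the underlying graph can be colored with $2t+7$ colors. By (i) and Lemma~\ref{lemFlower},
applied to the paths $P_x,Q_x$, each color class has at most $k$ members.

\smallskip
Call a thin path $Q$ \emph{wide} if $W(Q)$ contains a scattered set of size $9k+1$, and fix such a set $A(Q)$.
A set $J$ \emph{hits} $Q$ if it meets $W(Q)$.

\smallskip\noindent\textbf{Step 2.}
\emph{Some set $J$ of at most $9k$ plain vertices hits all wide paths.}

Call a scattered set $J$ \emph{good} if, for each $x\in J$ and each wide $Q$ not hit by $J$,
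at most one member of $A(Q)$ is not apart from $x$. The empty set is good.
Choose a good set $J$ hitting as many wide paths as possible and, subject to this, of minimum size.
For each $x\in J$ some wide $Q$ has $W(Q)\cap J=\{x\}$, since otherwise $J\setminus\{x\}$ would be good
and hit the same wide paths. Step~1 with $t=1$ gives $|J|\le9k$.

Suppose that some wide $Q$ is not hit. As $|A(Q)|>|J|$, some $x\in A(Q)$ is apart from all members of $J$.
Among all such pairs $(Q,x)$, choose one with $x$ farthest from $r$ in the tree.
Let $Q'$ be wide and not hit by $J+x$, and let $x'\in A(Q')$. If $p(x')$ were a proper descendant of $p(x)$,
then $x'$ would also be apart from all members of $J$, against the choice of $x$.
So if $x'$ is not apart from $x$, then $p(x')\preceq p(x)$, and this holds for at most one member
of the scattered set $A(Q')$. Hence $J+x$ is good and hits more wide paths than $J$, a contradiction.

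\smallskip\noindent\textbf{Step 3.}
Let $Z$ be the union of the sets $W(Q)$ over the thin paths which are not wide.
By Step~1 with $t=9k$, a scattered subset of $Z$ has at most $(18k+7)k$ members.
So $\{p(x):x\in Z\}$ has at most this many maximal elements for $\preceq$, and we take their root paths.
\end{proof}

The \emph{code} of $T$ consists of the pairs $(x,p(x))$ for $x\in J$ and of the root paths
given by Lemma~\ref{lemCode}.

\begin{lemma}
\label{lemUnique}
Two connectors $T,T'$ of $R$ which satisfy (ii) and have the same code are equal.
\end{lemma}

\begin{proof}
We write $p'$ and $P'_x$ for parents and root paths in $T'$. Note that $P_u=P'_u$ for $u\in U$.
We first prove that every $x\in(T\cap T')\setminus\{r\}$ with $p(x)\ne p'(x)$ satisfies
\begin{equation}
\label{eqStar}
x\text{ plain in }T\Rightarrow p(x)\in U,
\qquad
x\text{ plain in }T'\Rightarrow p'(x)\in U.
\end{equation}
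Define the \emph{level} of the first implication as the depth of $x$ in $T'$,
and that of the second as its depth in $T$. Take a false implication of minimum level.
By symmetry, $x$ is plain in $T$ and $p(x)\notin U$. Let $Q=(r,q_1,\dots,q_m)$ be the path $P'_{p'(x)}$.

We claim that $p(q_j)=q_{j-1}$ whenever $j\ge5$ and $q_j\in T$. Suppose not.
By (ii), $q_j$ is plain in $T'$.
If it is plain in $T$, minimality gives $p(q_j)\in U$. Then $P_{q_j}$ lies in $T'$ and has an entry at $q_j$
other than $q_{j-1}$, which is impossible.
If it is ambiguous in $T$, it has depth $2$ in $T$, and minimality applied to the second implication
gives $q_{j-1}\in U$. Then $q_{j-1}$ has depth $j-1\ge4$ in $T$ although it is adjacent to $q_j$,
which is again impossible.

By the claim, the vertices $q_j\in T$ with $j\ge4$ lie on one root path of $T$, so $Q$ is thin for $T$.
Its entry at $x$ is $p'(x)$, so $x\in W(Q)$. Each $z\in J$ is plain in $T'$ with $p'(z)=p(z)$,
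and $Q$ lies in $T'$, so $W(Q)\cap J=\emptyset$. Lemma~\ref{lemCode} gives $p(x)\in U$.
This contradiction proves (\ref{eqStar}).

Suppose now that $y\in T\setminus T'$. Then $y\notin R$. Let $B$ be the set of vertices of $T\setminus\{y\}$
separated from $r$ by $y$ in $G_T$. By minimality of $T$ the set $B$ meets $R$, and hence $T'$.
Choose $x\in B\cap T'$ of minimum depth in $T'$. Then $p(x)$ belongs to $B+y$ and $p'(x)$ does not.
Moreover $x$ is plain in $T$: if it has depth $2$ it is adjacent to $y$ and every entry at $x$ in $G_T$ is $y$,
and otherwise (ii) applies. By (\ref{eqStar}), $p(x)\in U$. So the path $P_{p(x)}$, which contains $y$,
lies in $T'$, a contradiction. Thus $T\subseteq T'$, and $T=T'$ by minimality.
\end{proof}

\begin{theorem}
\label{thMu}
If $G$ is connected and $\kappa(G)\le k$ with $k\ge1$, then $\mu(G)\le n^{O(k^{10})}$.
\end{theorem}

\begin{proof}
Let $\pi\ge n$ be the number of induced paths of $G$, counted with a direction.
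Fix $R$ and $r\in R$. There are $\pi^{O(k^4)}$ possible sets $D(T)$.
Given $D(T)$, the connector $T$ is determined by its code, by Lemma~\ref{lemUnique}.
A root path of the contracted graph, deprived of $r$, is empty or an induced path of $G$.
So there are at most $n^{O(k)}\pi^{O(k^2)}$ codes. We conclude by Proposition~\ref{propPaths}.
\end{proof}

To turn (\ref{eqLow}) into a bound in terms of $n$, we need flowers and necklaces with few vertices.

\begin{lemma}
\label{lemSmall}
Let $\cG$ be a class defined by finitely many forbidden induced subgraphs, on which $\kappa$ is unbounded.
For every $k\ge1$, $\cG$ contains a connected graph with $O(k^2)$ vertices and $\kappa\ge k$.
The implied constant depends only on $\cG$.
\end{lemma}

\begin{proof}
Let the forbidden graphs have at most $h$ vertices. A \emph{thread} is an induced path whose internal vertices
all have the same neighbors outside the path. If a thread has at least $h+2$ internal vertices,
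contracting an edge between two of them keeps the graph in $\cG$. Indeed, any $h$ vertices of the new graph
omit an internal vertex of the thread, and so induce a graph which was already an induced subgraph.
Hence threads can be shortened to at most $h+3$ vertices.

\smallskip\noindent\textbf{Case 1.}
The number of runs of a single vertex on an induced path is unbounded in $\cG$.
Keep only such a vertex and a subpath made of $2k$ runs and the gaps between them.
Runs and gaps are threads. Shortening them leaves $O(k)$ vertices and, by Lemma~\ref{lemFlower},
a flower of order $k$.

\smallskip\noindent\textbf{Case 2.}
This number is at most a constant $d$. Take a flower or necklace of order $k$ in a graph of $\cG$,
with each $C_l$ minimal, and delete all other vertices.
Let $C=C_l$ be adjacent to $m$ links, and assume $|C|\ge2$.
A vertex of $C$ which is not a cut vertex of $G_C$ is the only neighbor in $C$ of some link,
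so there are at most $m$ such vertices. They are the leaves of the tree which joins each vertex of $C$
to the bicomponents of $G_C$ containing it. The nodes of degree at least $3$ of this tree therefore
have total degree at most $3m$.

Mark the vertices of $C$ which are not cut vertices, or lie in at least three bicomponents,
or lie in a bicomponent other than a bridge. At most $4m$ vertices are marked.
Every other vertex is incident in $G_C$ with exactly two edges, both bridges,
so the unmarked vertices form fewer than $4m$ induced paths.
Each of the $2k$ links has at most $d$ runs on such a path, which thus splits into at most $4kd+1$ threads.
The numbers $m$ add up to at most $4k$. Shortening the threads preserves the flower or necklace
and leaves $O(k^2)$ vertices.
\end{proof}

\begin{theorem}
\label{thDich}
Let $\cG$ be a hereditary class which is closed under edge contraction or defined by finitely many
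forbidden induced subgraphs. Consider the problem of deciding inheritance of $\F$-convexity
for an admissible correspondence, given by an oracle, on a connected graph of $\cG$.
\begin{enumerate}[1)]
\item If flowers and necklaces have bounded order in $\cG$, it can be solved in polynomial time.
\item Otherwise every deterministic algorithm needs $2^{\Omega(\sqrt n)}$ queries on infinitely many
graphs of $\cG$, and $2^{\Omega(n)}$ queries if $\cG$ is closed under contraction.
\end{enumerate}
\end{theorem}

\begin{proof}
Claim 1 follows from Theorems~\ref{thMain} and~\ref{thMu}. For Claim 2 we use Theorem~\ref{thMain} and (\ref{eqLow}).
If $\cG$ is closed under contraction, take a flower or necklace of order $k$, contract each $C_l$
and delete the vertices outside it. This leaves a connected graph with $3k+1$ vertices.
In the other case we apply Lemma~\ref{lemSmall}.
\end{proof}

\begin{remark}
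Cycle-complete graphs, for which Myerson's restricted game inherits convexity \citep{NB}, have $\kappa=0$.
A flower or necklace of order $s+2$ contains, as an induced subgraph, a path on four vertices together with
$s$ isolated vertices. So Claim~1 applies to the classes forbidding this graph, which are the tractable cases
of \citet{Bod}. Claim~2 already applies to cactus graphs, interval graphs and split graphs.
\end{remark}

\section{Conclusion}

For monotone correspondences, inheritance of convexity needs no algorithm specific to the correspondence.
For admissible correspondences, a single polynomial algorithm decides inheritance of $\F$-convexity exactly on the graph classes
with polynomially many connectors. On other classes one has to use the particular form of the correspondence,
as \citet{Sk16} does for $\cP_{\min}$. By Theorem~\ref{thChar} only the Connector condition then has to be studied,
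and by Theorem~\ref{thHard} it can be intractable.
We have not settled the complexity of inheritance of $\F$-convexity for $\cP^2_{\min}$.
Our algorithms do not cover non-monotone correspondences nor, for $\F$-convexity,
correspondences with disconnected blocks.

\begin{thebibliography}{99}

\bibitem[Berge(1989)]{Berge}
Berge, C. (1989). \emph{Hypergraphs: Combinatorics of Finite Sets}. North-Holland.

\bibitem[Bodlaender et~al.(2021)]{Bod}
Bodlaender, H.~L., Brettell, N., Johnson, M., Paesani, G., Paulusma, D., and van Leeuwen, E.~J. (2021).
Steiner trees for hereditary graph classes: a treewidth perspective.
\emph{Theoretical Computer Science}, 867:30--39.

\bibitem[Gabow et~al.(1976)]{GMO}
Gabow, H.~N., Maheshwari, S.~N., and Osterweil, L.~J. (1976).
On two problems in the generation of program test paths.
\emph{IEEE Transactions on Software Engineering}, 2:227--231.

\bibitem[Grabisch and Skoda(2012)]{GS}
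Grabisch, M. and Skoda, A. (2012). Games induced by the partitioning of a graph.
\emph{Annals of Operations Research}, 201:229--249.

\bibitem[Haussler and Welzl(1987)]{HW}
Haussler, D. and Welzl, E. (1987). $\varepsilon$-nets and simplex range queries.
\emph{Discrete \& Computational Geometry}, 2:127--151.

\bibitem[Itai and Rodeh(1988)]{IR}
Itai, A. and Rodeh, M. (1988). The multi-tree approach to reliability in distributed networks.
\emph{Information and Computation}, 79:43--59.

\bibitem[Koml\'os et~al.(1992)]{KPW}
Koml\'os, J., Pach, J., and Woeginger, G. (1992). Almost tight bounds for $\varepsilon$-nets.
\emph{Discrete \& Computational Geometry}, 7:163--173.

\bibitem[Myerson(1977)]{Myerson}
Myerson, R.~B. (1977). Graphs and cooperation in games.
\emph{Mathematics of Operations Research}, 2:225--229.

\bibitem[Nguyen et~al.(2022)]{NSS}
Nguyen, T., Scott, A., and Seymour, P. (2022). Induced paths in graphs without anticomplete cycles.
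arXiv:2212.01089.

\bibitem[Skoda(2016)]{Sk16}
Skoda, A. (2016). Complexity of inheritance of $\F$-convexity for restricted games induced by minimum partitions.
arXiv:1608.07260. Published in \emph{RAIRO Operations Research}, 54:143--161, 2020.

\bibitem[Skoda(2017a)]{Sk17a}
Skoda, A. (2017a). Inheritance of convexity for partition restricted games.
\emph{Discrete Optimization}, 25:6--27.

\bibitem[Skoda(2017b)]{Sk17b}
Skoda, A. (2017b). Inheritance of convexity for the $\cP_{\min}$-restricted game. arXiv:1708.02675.

\bibitem[Skoda(2019)]{Sk19}
Skoda, A. (2019). Convexity of graph-restricted games induced by minimum partitions.
\emph{RAIRO Operations Research}, 53:841--866.

\bibitem[Skoda(2020)]{Sk20}
Skoda, A. (2020). Inheritance of convexity for the $\tilde{\cP}_{\min}$-restricted game. arXiv:2008.08410.

\bibitem[van den Nouweland and Borm(1991)]{NB}
van den Nouweland, A. and Borm, P. (1991). On the convexity of communication games.
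\emph{International Journal of Game Theory}, 19:421--430.

\end{thebibliography}

\end{document}
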